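# The Price of Credibility in Posterior Success: An Exact Trade-off between Rate and Offset

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment ends in posterior success if some arm has posterior probability at least $1-\delta$ of having a positive mean. Li et al. (2026) bound the failure probability of Halve-Then-Greedy by an exponential that starts to decay only after an offset proportional to $m\log(1/\delta)$, where $m$ is the number of positive arms. We show that no algorithm can remove this offset, and we determine exactly how far it can be reduced. Let $T$ be the budget and $H_{\mathrm{pos}}$ their positive-arm complexity. For many Gaussian arms and small $\delta$, the failure bound $\delta^{-\alpha m}\exp(-\gamma T/(2H_{\mathrm{pos}}))$ is attainable on all instances if $\alpha>A(\gamma)$ and unattainable if $\alpha<A(\gamma)$. The curve $A$ is explicit for every $\gamma\in(0,1)$, and $A(\gamma)\sim\frac e2e^{-1/\sqrt\gamma}$ as $\gamma\to0$. The lower bound is non-asymptotic, and the matching algorithm needs no knowledge of the instance.

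## 1 Introduction

Suppose an experimenter divides $T$ observations among $K$ designs and must finish with a *certificate*: posterior probability at least $1-\delta$ that a particular design beats a target. The budget has to produce evidence strong enough for the level $1-\delta$. It also has to make the chance of finishing without that evidence small. We study how these two demands interact.

Li et al. (2026) introduced this problem for Gaussian bandits, together with the algorithm Halve-Then-Greedy (HTG). Their failure bound has a *rate*, which governs its decay in $T$, and an *offset*, below which it is vacuous. With $m$ positive arms, the offset is of the order needed to certify $m$ arms, although one certificate suffices. The factor $m$ arises when their proof multiplies one bound per positive arm, so it looks like an artifact.

Existing lower bounds do not decide whether it is one. The lower bound of Li et al. concerns the exponent on families with one positive arm. Results on fixed-budget identification (Carpentier and Locatelli, 2016; Degenne, 2023; Khair and Komiyama, 2026) involve no credibility level. The closest work is that of Gong and Sellke (2023) on infinite-armed bandits, where arms whose empirical means sink slowly force a squared logarithm into the sample complexity. Appendix A gives a fuller comparison.

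We show that the factor $m$ is necessary. An algorithm that spreads its observations evenly pays for credibility on every arm. An algorithm that concentrates them can be held up by candidates that look promising for a long time and then fall short. One family of curves describes both the cheapest way for this to happen and the best response to it.

We use these curves as stopping boundaries (Section 3) and prove an instance-dependent guarantee (Section 4). We then use them as sample paths to prove a lower bound for every algorithm (Section 5). The two bounds have the same leading constant at every rate. Section 6 derives consequences for HTG and for the minimax budget.

## 2 Problem Formulation

We use the model of Li et al. (2026), rescaled to unit observation variance. Arm $i\in[K]$ yields independent observations $X_{i,n}\sim\mathcal N(\mu_i,1)$, with partial sums $S_{i,n}$. The vector $\mu$ is fixed and unknown. Posteriors are computed from independent $\mathcal N(\mu_0,1/\lambda)$ priors, where $\mu_0$ and $\lambda>0$ are fixed throughout. After $n$ observations, arm $i$ is positive with posterior probability $\Phi(Z_{i,n})$, where
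$$
Z_{i,n}=\frac{\lambda\mu_0+S_{i,n}}{\sqrt{n+\lambda}}.
$$

An *admissible* algorithm takes exactly $T$ observations, at least one from each arm. It may be adaptive and randomized, and it may depend on $K$, $T$, $\delta$ and the prior. Writing $N_i(T)$ for the final counts and $z=\Phi^{-1}(1-\delta)>0$, posterior success is the event
$$
\mathrm{Succ}_T=\Big\{\max_i Z_{i,N_i(T)}\ge z\Big\}.
$$

Let $m\ge1$ be the number of positive means, and let $H_{\mathrm{pos}}(\mu)=K/\sum_i(\mu_i)_+^2$. Theorem 1 of Li et al. gives
$$
\mathbb P^{\mathrm{HTG}}_\mu(\mathrm{Succ}_T^c)\le 2KT\exp\Big(\frac{mc^2}{2}-\frac{T-T_{\mathrm{cut}}}{192H_{\mathrm{HTG}}(\mu)}\Big).\tag{1}
$$
Here $c=\sqrt2z+\sqrt\lambda|\mu_0|$ and $T_{\mathrm{cut}}=3K\max\{\lceil\lambda\rceil,1+\lceil\log_2K\rceil\}$. The complexity is $H_{\mathrm{HTG}}=\min\{H_{\mathrm{pos}},h\}$, where $h$ is the smaller of their greedy-phase and halving-phase terms. The factor $m$ comes from the $H_{\mathrm{pos}}$ term alone.

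We therefore study guarantees of the form
$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le\exp\Big(\frac{\alpha mz^2}{2}-\frac{\gamma T}{2H_{\mathrm{pos}}(\mu)}\Big)\quad\text{for all $\mu$ with }m\ge1.\tag{2}
$$
The offset in (2) is $(\alpha/\gamma)mz^2H_{\mathrm{pos}}$, and $z^2\sim2\log(1/\delta)$ as $\delta\to0$. We call $(\gamma,\alpha)$ *attainable* if there is a constant $C$ such that, whenever $K$, $z$ and $T/K$ are at least $C$, some admissible algorithm satisfies (2).

## 3 Descending Boundaries

For $a>0$, define $b=b(a)>a$ and $r=r(a)$ by
$$
\log\frac ba=a-\frac b{2+b},\qquad r=\frac{2+b}{2b\sqrt{1+b}}.\tag{3}
$$
The boundary with parameter $a$ is
$$
f_a(x)=\begin{cases}
rax,&0\le x\le1+a,\\[2pt]
r(x-1)\Big(1+a-\log\dfrac{x-1}a\Big),&1+a\le x\le1+b,\\[6pt]
\sqrt x,&x\ge1+b.
\end{cases}\tag{4}
$$
It consists of a line, a logarithmic arc and the certification boundary, joined tangentially.

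The algorithm takes integers $1\le k<M$ and samples in blocks of length $L=\lfloor T/(KM)\rfloor$. Put
$$
Y_{i,n}=\frac{S_{i,nL}}{\sqrt L},\qquad \overline z=z\sqrt{1+\frac\lambda L}+\frac{\lambda|\mu_0|}{\sqrt L}.
$$
For $n\ge1$, the inequality $Y_{i,n}\ge\overline z\sqrt n$ implies $Z_{i,nL}\ge z$. Round $t\in\{k+1,\dots,M\}$ uses the boundary
$$
s_t(n)=\overline z\sqrt k\,f_{a_t}(n/k),\qquad a_t=t/k-1.
$$

**Algorithm 1: Descending Boundaries (DB)**

1. Set the block counts $n_1,\dots,n_K$ to zero.
2. For $t=k+1,\dots,M$, give each arm $i=1,\dots,K$ a turn. During its turn, draw blocks from arm $i$ while $n_i<t$ or $Y_{i,n_i}>s_t(n_i)$.
3. Leave Step 2 as soon as a block ends with $Z_{i,n_iL}\ge z$, or a block is requested after $KM$ have been used.
4. Spend the remaining observations, taking unsampled arms first and avoiding the arm certified in Step 3, if there is one.
5. Output an arm with the largest final $Z$-score.

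**Why these boundaries?** Measure counts in units of $\kappa=\gamma T/K$ and sums in units of $z\sqrt\kappa$. A mean $\mu_i$ then becomes the drift $u=\mu_i\sqrt\kappa/z$. For a walk with this drift, following $f_a$ until time $x$ has large-deviation cost $z^2J_a(x,u)/2$, where
$$
J_a(x,u)=\int_0^x(f_a'(y)-u)^2\,dy.
$$
For $x$ on the arc,
$$
J_a(x,u)=u^2+r^2\big(x-(1+a)^2\big)+(x-1)\Big(u-\frac{f_a(x)}{x-1}\Big)^2.\tag{5}
$$
The first term is the arm's share of the exponent in (2), and the last is nonnegative. The middle term charges the same amount $r^2$ for each unit of time the arm uses, whatever its mean.

## 4 Instance-Dependent Guarantees

### 4.1 The offset curve

For $\gamma\in(0,1)$, define
$$
F(a,\gamma)=r(a)^2\big((1+a)^2-1/\gamma\big),\qquad A(\gamma)=\sup_{a>0}F(a,\gamma).\tag{6}
$$

**Lemma 1 (Parametric form).** *The supremum in (6) is attained at a unique $a$, and at that point*
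$$
\frac1\gamma=1+a+a\log\frac ba,\qquad A(\gamma)=\frac{a(2+b)}{2b^2}.\tag{7}
$$
*The function $A$ is positive, continuous and strictly increasing. It satisfies*
$$
A(\gamma)\sim\frac e2\,e^{-1/\sqrt\gamma}\quad(\gamma\to0),\qquad A(\gamma)\sim\frac1{1-\gamma}\quad(\gamma\to1).
$$

Appendix B proves this lemma and the identity (5).

### 4.2 A finite-budget guarantee

**Theorem 1 (Attainability).** *Let $\gamma\in(0,1)$ and $\alpha>A(\gamma)$. There are $k$, $M$ and $C$, depending only on $\gamma$, $\alpha$ and the prior, with the following property. If $K\ge C$, $z\ge C$ and $T\ge CK$, then DB is admissible, and for every $\mu$ with $m\ge1$ positive means,*
$$
\mathbb P^{\mathrm{DB}}_\mu(\mathrm{Succ}_T^c)\le\exp\Big(\frac{\alpha mz^2}2-\frac{\gamma T}{2H_{\mathrm{pos}}(\mu)}\Big).
$$

The proof is in Appendix C. The bound has no polynomial prefactor and requires no relation between $K$ and $\delta$.

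### 4.3 Interpretation and proof ideas

**Size of the improvement.** Up to lower-order factors, (1) gives the pair $(\gamma,\alpha)=(1/96,2)$. The positive-arm step in its proof gives $(1/6,2)$. Uniform sampling attains every $\alpha>\gamma/(1-\gamma)$. This follows from independence across arms and the inequality $(x-z)_+^2\ge\gamma x^2-z^2\gamma/(1-\gamma)$ for $x\ge0$. Solving (7) numerically gives the following comparison.

| Rate $\gamma$ | $\alpha$ from the HTG analysis | $\alpha$ for uniform sampling | Optimal value $A(\gamma)$ |
|---|---|---|---|
| $1/2$ | none | $1$ | $0.99$ |
| $1/6$ | $2$ | $0.2$ | $0.16$ |
| $1/20$ | $2$ | $0.053$ | $0.018$ |
| $1/96$ | $2$ | $0.011$ | $7.9\times10^{-5}$ |

Uniform sampling is close to optimal at high rates. At lower rates, adaptive sampling makes the offset exponentially small in $1/\sqrt\gamma$.

**Proof ideas.** Suppose that all means are positive and the budget runs out at parameter $a$. Up to one round, each arm has stayed above $f_a$ until some time $x_i$ and then crossed it, and $\sum_ix_i\approx K/\gamma$. Since $f_a$ is concave, the cheapest such path follows the boundary. Summing (5) shows that the total cost is at least $\sum_iu_i^2-KF(a,\gamma)$, and $F(a,\gamma)\le A(\gamma)$. A nonpositive arm pays for its time without contributing to the offset, which allows $K$ to be replaced by $m$.

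## 5 Lower Bounds and Exact Optimality

### 5.1 A finite-budget lower bound

Assume $z^2>\lambda(\mu_0)_+^2$, and put
$$
\underline z=\sqrt{z^2-\lambda(\mu_0)_+^2},\qquad\ell=\log(eT/K).
$$

**Theorem 2 (The offset is necessary).** *Let $\gamma\in(0,1)$ and $T\ge K\ge1$. For every admissible algorithm there is $\mu\in(0,\infty)^K$ such that*
$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\ge\exp\Bigg(K\bigg[\frac{A(\gamma)\underline z^2}2-4\underline z\sqrt{\frac{A(\gamma)\,\ell}{\sqrt\gamma-\gamma}}-8\ell\bigg]-\frac{\gamma T}{2H_{\mathrm{pos}}(\mu)}\Bigg).\tag{8}
$$

The proof is in Appendix D. For fixed $\gamma$, the bracket equals $(A(\gamma)+o(1))z^2/2$ whenever $\ell=o(z^2)$, uniformly in $K$. The instances need no extreme means. At $T=\lceil Kz^2\rceil$ with $z\ge1$, their means are bounded by a constant depending only on $\gamma$.

**Proof idea.** Take the maximizer $a$ in (6) and let every arm follow $f_a$. Then no arm is certified. After seeing how long the algorithm samples arm $i$, choose $\mu_i$ to make the square in (5) vanish. The cost of these data exceeds $\sum_iu_i^2$ by at most $r^2\sum_i(x_i-(1+a)^2)$. This quantity equals $-KA(\gamma)$ under every allocation.

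### 5.2 Comparison with the upper bound

**Corollary 1 (Exact trade-off).** *For $\gamma\in(0,1)$, the pair $(\gamma,\alpha)$ is attainable if $\alpha>A(\gamma)$ and unattainable if $\alpha<A(\gamma)$. No pair with $\gamma\ge1$ is attainable.*

The first assertion is Theorem 1. For the second, fix $K$ and $T$ and let $\delta\to0$ in (8). The third follows because decreasing $\gamma$ preserves attainability, while $A(\gamma)\to\infty$ as $\gamma\to1$.

## 6 Connections and Comparisons

The results of this section are proved in Appendix E.

### 6.1 The full guarantee for Halve-Then-Greedy

The bound (1) also has a prefactor, a term $T_{\mathrm{cut}}$ and a smaller complexity. The lower bound persists in the presence of all three.

**Corollary 2 (How far (1) can be improved).**

*(a) Fix $K$, $\gamma\in(0,1)$, $\alpha$ and $B\ge K$. Suppose that for all small $\delta$ and all $T\ge B$, some admissible algorithm satisfies*
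$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le BT^B\exp\Big(\frac{\alpha Kz^2}2-\frac{\gamma(T-B)}{2H_{\mathrm{HTG}}(\mu)}\Big)\quad\text{for all }\mu\in(0,\infty)^K.
$$
*Then $\alpha\ge A(\gamma)$.*

*(b) Let $0<\gamma<1/97$ and $\alpha>A(\gamma/(1-96\gamma))$. There is $C$ such that, for $K,z\ge C$ and $T\ge CT_{\mathrm{cut}}$, some admissible algorithm satisfies*
$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le2KT\exp\Big(\frac{\alpha mz^2+c^2}2-\frac{\gamma T}{2H_{\mathrm{HTG}}(\mu)}\Big)\quad\text{for all $\mu$ with }m\ge1.
$$

The thresholds in (a) and (b) have ratio tending to one as $\gamma\to0$.

Part (a) also bounds the cost of deleting $m$ from (1). Replacing $mc^2$ by $O(z^2)$ forces $A(\gamma)=O(1/K)$. The constant $192$ must then be replaced by at least $(2-o(1))\log^2K$, whatever the algorithm.

### 6.2 Known complexity

The obstruction remains if the experimenter is told a bound on $H_{\mathrm{pos}}$. Fix $H>0$ and $\beta>0$, and set $\eta=\delta^{\beta K}$. Let $T^\star$ be the least budget at which some admissible algorithm fails with probability at most $\eta$ on every instance with $H_{\mathrm{pos}}\le H$.

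**Corollary 3 (Minimax budget).** *Let $K\to\infty$ and $\delta\to0$ at any relative speed. The lower and upper limits of*
$$
\frac{T^\star}{2H\log(1/\eta)\log^2(1/\beta)}
$$
*both tend to $1$ as $\beta\to0$.*

On this class, the offset in (1) is already of order $H\log(1/\eta)/\beta$. The factor $1/\beta$ can therefore be reduced to $\log^2(1/\beta)$ and no further.

## 7 Discussion

The offset of order $m\log(1/\delta)H_{\mathrm{pos}}$ is intrinsic to posterior success at any fixed rate, and (7) gives its best coefficient.

The result is sharp to leading order for many arms and small $\delta$. We have not optimized $C$ in Theorem 1, and we make no claim that DB outperforms HTG at conventional credibility levels. The hard instances have $m=K$, so a smaller coefficient may be possible when only a small fraction of the arms is positive. For fixed $K$ the lower bound still applies, but we do not determine the exact curve.

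# Appendix

## A Related Work

**Posterior success.** The model, the complexities and the bound (1) are due to Li et al. (2026). They show that uniform sampling has asymptotic exponent $1/(2H_{\mathrm{pos}})$, and that every algorithm has this exponent when all means are equal and positive. Those limits discard the offset. Step 1 of Appendix D adapts their construction of an event on which a random walk stays below a boundary forever.

**Infinite-armed bandits.** Grossman and Moshkovitz (2016) used rejection thresholds that fall as an arm receives more samples. For Bernoulli reservoirs, Gong and Sellke (2023) proved that the optimal failure probability with $N$ samples is $\exp(-\Theta(N/\log^2N))$, and they found the leading constant. The idea of an empirical mean that falls linearly in the logarithm of its count comes from these works. Our limit $\gamma\to0$ and Corollary 3 are counterparts of their squared logarithm. In their regime the descent spans a diverging number of scales. At fixed $\gamma$ it spans a bounded number, so the initial allocation and the certification boundary both affect the leading term. The identity (5) accounts for these effects exactly.

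**Fixed-budget identification.** Carpentier and Locatelli (2016) proved a $\log K$ cost of adaptation in best-arm identification. Komiyama et al. (2022), Degenne (2023), Goldberger (2026) and Khair and Komiyama (2026) study which error exponents are achievable as $T\to\infty$. Katz-Samuels and Jamieson (2020) and Jourdan et al. (2026) treat the identification of arms above a threshold. In these problems, correctness is determined by the true means.

**Sequential testing.** Sandoval et al. (2026) allocate samples among arms to accumulate evidence against a null hypothesis. They optimize growth rates and expected rejection times, whereas we control the probability of missing a deadline.

## B Boundary Calculations

Equation (3) reads $\log b+b/(2+b)=\log a+a$. Both sides are smooth increasing bijections from $(0,\infty)$ to $\mathbb R$ with positive derivatives. Hence $b(a)$ is well defined, smooth and increasing, with limits $0$ and $\infty$. The left side is smaller than the right at $b=a$, so $b(a)>a$. The function $r(a)$ is decreasing.

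Write
$$
g(a)=r^2a(1+a),\qquad p_a(x)=\frac{f_a(x)}{x-1}\quad(x\ge1+a).
$$
We omit $a$ when it is fixed.

**Lemma 2 (Properties of the boundaries).**

1. *$f_a$ is continuously differentiable, increasing and concave, and $f_a(x)\le\sqrt x$.*
2. *If $a<a'$ and $x\ge1+a'$, then $f_{a'}(x)\le f_a(x)$.*
3. *The function $p-f'=-(x-1)p'$ equals $r$ on $[1+a,1+b]$ and lies in $(0,r]$ beyond. For $x\ge1+a$ and $u\in\mathbb R$,*
$$
J(x,u)=u^2-g+\int_{1+a}^x(p-f')^2+(x-1)(u-p(x))^2.\tag{9}
$$
4. *If $u\le0$ and $1+a\le x\le1+b$, then $J(x,u)\ge r^2(x-1-a)$.*

Since $g+r^2(1+a)=r^2(1+a)^2$, part 3 gives (5).

*Proof.* (1) On the arc,
$$
p(x)=r\Big(1+a-\log\frac{x-1}a\Big),\qquad f'=p-r.
$$
At $x=1+a$, its value and slope are $ra(1+a)$ and $ra$. By (3), $p(1+b)=2r(1+b)/(2+b)$. Its value and slope at $x=1+b$ are therefore $\sqrt{1+b}$ and $1/(2\sqrt{1+b})$. So the pieces join tangentially, and $f'$ is positive and nonincreasing.

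The derivative of $f(x)/\sqrt x$ has the sign of $2xf'-f$. This is positive on the line. On the arc it equals
$$
(x+1)\Big(p(x)-\frac{2rx}{x+1}\Big).
$$
The second factor is decreasing and vanishes at $1+b$. Thus $f(x)/\sqrt x$ increases to $1$ on $(0,1+b]$.

(2) Put $b=b(a)$. For $x\ge1+b$, use part 1. Otherwise $[x,1+b]$ lies in both arcs, and
$$
p_a(x)-p_{a'}(x)=p_a(1+b)-p_{a'}(1+b)+(r(a)-r(a'))\log\frac b{x-1}\ge0.
$$

(3) Differentiating $f=(x-1)p$ gives $p-f'=-(x-1)p'$. Beyond the arc,
$$
p-f'=\frac{x+1}{2(x-1)\sqrt x},
$$
which decreases from $r$. At $x=1+a$, both sides of (9) equal $(1+a)(u-ra)^2$. The derivative of the right side is
$$
(p-f')^2+(u-p)^2+2(u-p)(p-f')=(u-f')^2,
$$
which is the derivative of the left side.

(4) Since $f'>0$, we have $J(x,u)\ge J(x,0)$. By (9),
$$
J(x,0)=r^2(x-1-a)+f(x)p(x)-g.
$$
On the arc, $f\ge ra(1+a)$ and $p\ge r$, so $fp\ge g$. ∎

*Proof of Lemma 1.* Put $q=2(1+b)/(2+b)=1+a-\log(b/a)$. Differentiating (3) gives
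$$
\frac{d\log r}{db}=-\frac{b^2+6b+4}{2b(1+b)(2+b)},\qquad\frac{db}{da}=\frac{1+a}a\cdot\frac{b(2+b)^2}{b^2+6b+4}.
$$
Hence $d\log r/da=-(1+a)/(aq)$, and
$$
\partial_aF(a,\gamma)=\frac{2r^2(1+a)}{aq}\Big(\frac1\gamma-\nu(a)\Big),
$$
where
$$
\nu(a)=(1+a)^2-aq=1+a+a\log\frac ba=1+a^2+\frac{2a}{2+b}.
$$

Because $b>a$, equation (3) gives $a>b/(2+b)>2b/(2+b)^2$. Therefore
$$
\frac{d\log b}{d\log a}=\frac{1+a}{1+2b/(2+b)^2}>1.
$$
So $\log(b/a)$ is increasing, and it lies in $(0,a)$. It follows that $\nu$ increases continuously from $1$ to $\infty$.

The unique maximizer thus solves $\nu(a)=1/\gamma$, and the maximum is $r^2aq=a(2+b)/(2b^2)$. This proves (7), positivity and continuity. Strict monotonicity follows because each $F(a,\cdot)$ is strictly increasing.

As $a\to\infty$, we have $\gamma^{-1/2}-a\to0$ and $A\sim a/(2b)\sim\frac12e^{1-a}$. As $a\to0$, we have $b\sim a$, $A\sim1/a$ and $1-\gamma\sim a$. ∎

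## C Proof of the Finite-Budget Guarantee

Give each arm an infinite sequence of potential observations. Then $(Y_{i,n})_n$ are independent random walks with $\mathcal N(\theta_i,1)$ steps, where $\theta_i=\sqrt L\mu_i$. Write $r_t=r(a_t)$ and $g_t=g(a_t)$, and define
$$
\rho_i(t)=\inf\{n\ge t:Y_{i,n}\le s_t(n)\},\qquad\bar n_t=\lceil k(1+b(a_t))\rceil.
$$

**Lemma 3 (Cost of one crossing).** *For $t\le N\le\bar n_t$,*
$$
\mathbb P_\mu(\rho_i(t)=N)\le\exp\Big(-\frac12\mathbf 1\{\theta_i>0\}\big(k\theta_i^2-\overline z^2g_t\big)-\frac{\overline z^2r_t^2}{2k}(N-t-2)_+\Big).\tag{10}
$$

*Proof.* We omit the subscripts $i$ and $t$. The increments $d_j=s(j)-s(j-1)$ are positive and nonincreasing. For $j\le t$ they equal $\overline zra/\sqrt k$.

If $N=t$ and $\theta<d_t$, the right side of (10) is at least $1$, because $r^2a^2\le g$. Exclude this case from now on.

Put $E_j=Y_j-s(j)$ and $I(n)=\sum_{j\le n}(d_j-\theta)^2$. Compare the true law of the first $n\ge t$ steps with the law under which step $j$ has mean $d_j$. By summation by parts, the log-likelihood ratio is
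$$
-\frac{I(n)}2+\sum_{j\le n}(\theta-d_j)(E_j-E_{j-1})
=-\frac{I(n)}2+(\theta-d_n)E_n-\sum_{j=t}^{n-1}(d_j-d_{j+1})E_j.
$$

- If $\theta\ge d_N$, take $n=N$. On $\{\rho=N\}$ we have $E_j>0$ for $t\le j<N$ and $E_N\le0$. The log-likelihood ratio is then at most $-I(N)/2$.
- If $\theta<d_N$, then $N>t$, and we take $n=N-1$. On the larger event $\{\rho>N-1\}$, the log-likelihood ratio is at most $-I(N-1)/2$.

In both cases $\mathbb P(\rho=N)\le e^{-I(n)/2}$ with $n=\max\{t,N-1\}$. For this $n$, the point $n/k$ lies on the arc.

It remains to bound $I(n)$. The difference $\int_0^n(s'-\theta)^2-I(n)$ is the sum of the variances of $s'$ over the unit intervals in $[t,n]$. It vanishes if $n=t$. Since $|f''|\le r/a$ on the arc, the oscillation of $s'$ on each interval is at most $\overline zr/(ak^{3/2})$. These oscillations sum to at most $\overline zra/\sqrt k$. The difference is therefore at most $\overline z^2r^2/k^2\le\overline z^2r^2/k$.

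Parts 3 and 4 of Lemma 2 give
$$
\int_0^n(s'-\theta)^2=\overline z^2J\Big(\frac nk,\frac{\theta\sqrt k}{\overline z}\Big)\ge\mathbf 1\{\theta>0\}(k\theta^2-\overline z^2g)+\frac{\overline z^2r^2}k(n-t).
$$
The same lower bound thus holds for $I(n)$ with $n-t$ replaced by $(n-t-1)_+=(N-t-2)_+$. ∎

*Proof of Theorem 1.*

**Step 1: Choice of parameters.** Choose a rational $\gamma'\in(\gamma,1)$ with $A(\gamma')<\alpha$, and put $a_{\max}=1/\gamma'-1$. Define $a_{\min}$ by $b(2a_{\min})=a_{\max}$, so that $2a_{\min}<a_{\max}$. Let $R=r(a_{\min})^2$. Choose $0<\varepsilon<a_{\max}-2a_{\min}$ with
$$
\alpha':=A(\gamma')+(2R+1)\varepsilon<\alpha.
$$
Now choose $k\ge1/a_{\min}$ so that the following hold:

- $M=k/\gamma'$ is an integer.
- $\Delta=\lceil\varepsilon k\rceil$ satisfies $4\le\Delta\le2\varepsilon k$.
- $g$ varies by at most $\varepsilon$ on every subinterval of $[a_{\min},a_{\max}]$ of length $1/k$.

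Set $t_*=M-\Delta$ and $\bar n=\bar n_M$. Then $a_{t_*}\ge a_{\min}$.

We have $g_t-r_t^2(M-t)/k=F(a_t,\gamma')\le A(\gamma')$. It follows that $g_{t_*}\le\alpha'$, and that
$$
\max\{g_{t-1},g_t\}-\frac{r_t^2}k(t_*-t)\le\alpha'\qquad\text{if }t\le t_*\text{ and }a_{t-1}\ge a_{\min}.\tag{11}
$$

**Step 2: The allocation before a certificate.** By part 2 of Lemma 2, $\rho_i(t-1)\le\rho_i(t)$. Induction shows that an arm which completes its turn in round $t$ holds exactly $\rho_i(t)$ blocks.

No arm holds more than $\bar n_t$ blocks during round $t$. Indeed, $s_t(\bar n_t)=\overline z\sqrt{\bar n_t}$, so an arm still above the boundary at that count is certified.

If $a_t\le2a_{\min}$, then $\bar n_t\le M$, so DB cannot run out of blocks in round $t$. This covers the first round. In that round each arm uses at most $M$ blocks, so Step 4 of Algorithm 1 can sample any unsampled arms. Hence DB is admissible.

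A certificate found in Step 3 of the algorithm survives until time $T$, because that arm is not sampled again. On failure, no such certificate is found. Then either round $t_*$ is completed, or the blocks run out in a round $t\le t_*$ with $a_{t-1}\ge a_{\min}$.

Write $\Lambda=k\sum_i(\theta_i)_+^2$.

**Step 3: Round $t_*$ is completed.** In this case $\rho_i(t_*)\le\bar n_{t_*}$ for every positive arm. Sum (10) over $N$ and multiply over these arms. The probability is at most
$$
\bar n^{\,m}\exp\big((\alpha'm\overline z^2-\Lambda)/2\big).
$$

**Step 4: The blocks run out earlier.** Suppose this happens in round $t\le t_*$, during the turn of arm $j$. Put $N_i=\rho_i(t)$ for $i<j$ and $N_i=\rho_i(t-1)$ for $i\ge j$. Each $N_i$ lies in the range allowed by Lemma 3 for its round.

Every arm $i\ne j$ holds $N_i$ blocks, and arm $j$ holds at most $\bar n$. Thus $\sum_iN_i\ge KM-\bar n$. For $K\ge\bar n$,
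$$
\sum_i(N_i-t-2)\ge K(t_*-t)+K(\Delta-2)-\bar n\ge m(t_*-t)+K.
$$

Fix $t$, $j$ and values $(N_i)$ satisfying these constraints. The $K$ events that prescribe the crossing times concern different arms, so they are independent. By (10), (11) and $r_{t-1}\ge r_t\ge r_M$, their intersection has probability at most
$$
\exp\Big(\frac{\alpha'm\overline z^2-\Lambda}2-\frac{K\overline z^2r_M^2}{2k}\Big).
$$
There are at most $MK\bar n^K$ choices of $(t,j,(N_i))$. Once $z$ exceeds a constant,
$$
MK\bar n^K\exp\big(-K\overline z^2r_M^2/(2k)\big)\le1\quad\text{for every }K.
$$
This case therefore has probability at most $\exp((\alpha'm\overline z^2-\Lambda)/2)$.

**Step 5: Combining the cases.** Since $m\ge1$,
$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le\exp\Big(m\log(2\bar n)+\frac{\alpha'm\overline z^2-\Lambda}2\Big).
$$
For large $T/K$, we have $kL\ge\gamma'(T/K-M)\ge\gamma T/K$. Hence $\Lambda\ge\gamma T/H_{\mathrm{pos}}$. Also, $\overline z/z\to1$ as $T/K\to\infty$, uniformly over $z\ge1$. For $C$ large enough, $2\log(2\bar n)+\alpha'\overline z^2\le\alpha z^2$, which proves the theorem. ∎

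## D Proof of the Lower Bound

We use a standard form of the Gaussian change of measure.

**Lemma 4 (Gaussian shift).** *Let $\mathsf P$ and $\mathsf Q$ be Gaussian laws with identity covariance whose mean vectors are at distance at most $D$. Extend both by the same independent random seed. If $D,v>0$ and $\mathsf Q(E)\ge e^{-v^2/2}$, then $\mathsf P(E)\ge e^{-(D+v)^2/2}$.*

*Proof.* For $w>0$, we have $\mathbb E_{\mathsf P}[(d\mathsf Q/d\mathsf P)^{1+w}]\le e^{w(1+w)D^2/2}$. Hölder's inequality gives $\mathsf Q(E)\le\mathsf P(E)^{w/(1+w)}e^{wD^2/2}$. Take $w=v/D$. ∎

*Proof of Theorem 2.* Let $a$ be the maximizer in (6), and put
$$
\kappa=\frac{\gamma T}K,\qquad s(n)=\underline z\sqrt\kappa\,f_a(n/\kappa),\qquad d_n=s(n)-s(n-1),\qquad\xi=\sqrt{K/T}\le1.
$$

**Step 1: Data on which every algorithm fails.** Under an auxiliary law $\mathsf Q$, let the potential observations be independent with $X_{i,n}\sim\mathcal N(d_n-\xi,1)$. Define
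$$
G=\{S_{i,n}<s(n)\text{ for all }i\in[K],\ n\ge1\}.
$$
For each arm, $S_{i,n}-s(n)$ is a random walk with $\mathcal N(-\xi,1)$ steps. Its first step is below $-1$ with probability at least $\Phi(-1)$.

If $W_n$ is the walk formed by the later steps, then $e^{2\xi W_n}$ is a mean-one martingale. By Ville's inequality, $W_n$ stays below $1$ forever with probability at least $1-e^{-2\xi}\ge(1-e^{-2})\xi$. Since $\Phi(-1)(1-e^{-2})>1/8$, we get $\mathsf Q(G)\ge(\xi/8)^K$.

On $G$, part 1 of Lemma 2 and the Cauchy–Schwarz inequality give
$$
\lambda\mu_0+S_{i,n}<\lambda(\mu_0)_++\underline z\sqrt n\le z\sqrt{n+\lambda}.
$$
So the algorithm fails on $G$.

**Step 2: Fixing the allocation.** There are at most $\binom TK\le e^{K\ell}$ possible vectors of final counts. Hence, for some deterministic $(n_1,\dots,n_K)$ with sum $T$, the event
$$
E=\mathrm{Succ}_T^c\cap\{N_i(T)=n_i\text{ for all }i\}
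$$
satisfies
$$
\mathsf Q(E)\ge(\xi/8)^Ke^{-K\ell}\ge e^{-9K\ell/2}.
$$
The last inequality uses $\log(1/\xi)=(\ell-1)/2$ and $\ell\ge1$.

The event $E$ is determined by the seed and the $T$ variables $(X_{i,n})_{n\le n_i}$. It occurs exactly when the algorithm, run on these variables, requests no other variable and finishes without a certificate.

**Step 3: Choosing the instance.** Set
$$
x_i=\frac{n_i}\kappa,\qquad u_i=p\big(\max\{x_i,1+a\}\big),\qquad\mu_i=\frac{\underline z\,u_i}{\sqrt\kappa}.
$$
Since $p$ is positive and decreasing, $0<u_i\le r(1+a)$. We claim that
$$
J(x_i,u_i)\le u_i^2+r^2\big(x_i-(1+a)^2\big).
$$
For $x_i\ge1+a$, this follows from part 3 of Lemma 2. For $x_i<1+a$, we have $u_i=r(1+a)$ and $f'=ra$ on $[0,x_i]$, so both sides equal $r^2x_i$.

Let $D_0^2=\sum_i\sum_{n\le n_i}(d_n-\mu_i)^2$. Jensen's inequality on each unit interval gives $D_0^2\le\underline z^2\sum_iJ(x_i,u_i)$. Also,
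$$
\sum_ix_i=K/\gamma,\qquad\underline z^2\sum_iu_i^2=\gamma T/H_{\mathrm{pos}}(\mu).
$$
Summing the claim, and using $u_i\le r(1+a)$ for the second bound, yields
$$
D_0^2\le\frac{\gamma T}{H_{\mathrm{pos}}(\mu)}-A(\gamma)K\underline z^2,\qquad D_0^2\le\frac{r^2}\gamma K\underline z^2.\tag{12}
$$

**Step 4: Changing measure.** On the $T$ variables that determine $E$, the mean vectors under $\mathsf Q$ and $\mathbb P_\mu$ are at distance at most $D_0+\xi\sqrt T\le D_0+\sqrt{K\ell}$. Lemma 4 with $v=3\sqrt{K\ell}$ gives
$$
-\log\mathbb P_\mu(\mathrm{Succ}_T^c)\le\frac12\big(D_0+4\sqrt{K\ell}\big)^2=\frac{D_0^2}2+4D_0\sqrt{K\ell}+8K\ell.\tag{13}
$$
The proof of Lemma 1 shows that $A(\gamma)=r^2aq\ge r^2a$ and $(1+a)^2\ge1/\gamma$. Therefore $r^2/\gamma\le A(\gamma)/(\sqrt\gamma-\gamma)$. Apply the first bound in (12) to the quadratic term of (13), and the second to the linear term. This proves (8). ∎

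## E Proofs of the Consequences

*Proof of Corollary 2.* (a) Fix $\gamma_1\in(0,\gamma)$ and a budget $T$ with $\gamma(T-B)\ge\gamma_1T$. Since $H_{\mathrm{HTG}}\le H_{\mathrm{pos}}$, the hypothesis and Theorem 2 at $\gamma_1$ give
$$
A(\gamma_1)Kz^2/2-O(z)\le\alpha Kz^2/2+\log(BT^B)\qquad(\delta\to0).
$$
Thus $\alpha\ge A(\gamma_1)$. Let $\gamma_1\uparrow\gamma$.

(b) Steps 1–4 in the proof of Theorem 1 of Li et al. (2026) require only a budget $T_1\ge T_{\mathrm{cut}}$. For every $y>0$, they give an event of probability at least $1-2KT_1e^{-y^2/2}$ on which failure of HTG implies $T_1\le48h(y+c)^2$. Since $(y+c)^2\le2y^2+2c^2$,
$$
\mathbb P_\mu^{\mathrm{HTG}}(\mathrm{Succ}_{T_1}^c)\le2KT_1\exp\Big(\frac{c^2}2-\frac{T_1}{192h}\Big).\tag{14}
$$

Take $T_1=\lceil96\gamma T\rceil$ and $T_2=T-T_1$. Choose $\gamma_2\in(\gamma/(1-96\gamma),1)$ with $A(\gamma_2)<\alpha$. For large $C$, we have $T_1\ge T_{\mathrm{cut}}$ and $\gamma_2T_2\ge\gamma T$, and Theorem 1 applies to $(\gamma_2,\alpha)$ at budget $T_2$.

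Draw one observation from each arm. Then simulate HTG with budget $T_1$ and DB with budget $T_2$ on the same armwise sequences. Draw a new observation only when a simulation requests one that is not stored. This takes at most $T$ observations. Stop the simulations as soon as any arm has $Z$-score at least $z$ at its actual count. Spend the remaining budget while avoiding that arm, if there is one.

The actual count of each arm passes through both of its simulated final counts, unless a certificate is found first. So the combined algorithm fails only if both simulations would fail. If $H_{\mathrm{HTG}}=h$, apply (14). Otherwise apply Theorem 1. ∎

*Proof of Corollary 3.* Fix $\varepsilon\in(0,1/2)$. As $\delta\to0$, we have $\log(1/\eta)\sim\beta Kz^2/2$.

For the upper bound, choose $\gamma$ with $A(\gamma)=\varepsilon\beta/2$, and put $\alpha=\varepsilon\beta$. Take
$$
T=\big\lceil2(1+2\varepsilon)H\log(1/\eta)/\gamma\big\rceil.
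$$
Then $T/K\to\infty$, and Theorem 1 eventually gives failure probability at most $\eta$ on the whole class. By Lemma 1, $1/\gamma\sim\log^2(1/\beta)$ as $\beta\to0$.

For the lower bound, note that $r(a)^2\nu(a)$ is continuous and equals $e^{-(1+o(1))a}$ as $a\to\infty$. For small $\beta$, choose $a\ge1$ with $r^2\nu(a)=(1-\varepsilon)\beta$, and put $\gamma=1/\nu(a)$. Then $a\sim\log(1/\beta)$. Consider any admissible algorithm with budget
$$
K\le T\le2(1-2\varepsilon)H\log(1/\eta)\log^2(1/\beta),
$$
and take the instance $\mu$ constructed in Appendix D. Here $\ell=O(\log z)$ uniformly in $K$ and $T$. By (12) and (13), for small $\delta$,
$$
-\log\mathbb P_\mu(\mathrm{Succ}_T^c)\le(1-\varepsilon+o(1))\beta Kz^2/2<\log(1/\eta).
$$

It remains to check that $H_{\mathrm{pos}}(\mu)\le H$. Part 3 of Lemma 2 gives $p'(x)\ge-r/(x-1)$, and hence
$$
u_i\ge r\big(1+a-\log(1+x_i/a)\big).
$$
The $x_i$ have average $\nu(a)\sim a^2$. By Jensen's inequality, the $u_i$ have average at least $(1-o(1))ra$ as $\beta\to0$. Therefore, letting $\delta\to0$ and then $\beta\to0$,
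$$
\frac T{H_{\mathrm{pos}}(\mu)}=\frac{\underline z^2}\gamma\sum_iu_i^2\ge(1-o(1))K\underline z^2\frac{r^2}\gamma a^2=(2-o(1))(1-\varepsilon)\log(1/\eta)\log^2(1/\beta).
$$
Our restriction on $T$ now gives $H_{\mathrm{pos}}(\mu)\le H$, so no such budget suffices. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎
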